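# A Single-Task Proof of the Knowledge Transfer Bound for Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can pass knowledge forward to new tasks and backward to old ones. Benavides-Prado and Riddle (2022) bounded the total error of a learner that does both, using the theory of multitask learning. We give a short, self-contained proof that needs none of that theory. The sample size required for one backward transfer is already enough to estimate the error of every hypothesis from that sample alone. Adding up the estimation errors gives the bound with its original constants, without task relatedness and without the two capacity conditions. One misprinted definition must be restored, since the theorem is false otherwise. We also prove an averaged form of the bound that survives the misprint.

## 1 Introduction

In continual learning, tasks arrive one at a time, and each may help with those before and after it. Benavides-Prado and Riddle (2022), henceforth BR, model this help as the choice of a hypothesis space shared between tasks. Their main result, BR Theorem 3, bounds the excess error of that choice over $n$ tasks by

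$$\epsilon=\sum_{i=1}^n(i-1)\epsilon_f+\sum_{i=1}^n(n-1)\epsilon_b=n(n-1)\Big(\frac{\epsilon_f}{2}+\epsilon_b\Big),\tag{1}$$

where $\epsilon_f$ and $\epsilon_b$ are the average accuracies of the forward and backward transfers.

We prove this result without following the error through the transfers. The sample conditions that define $\epsilon_f$ and $\epsilon_b$ make each sample, on its own, large enough for uniform convergence over all hypotheses. One application of Markov's inequality then finishes the proof. We also prove the single-sample estimate that it uses.

Two points about the statement need care. First, BR's sample conditions involve a dimension $d_{\mathcal H}(k)$. They take these conditions from Ben-David and Borbely (2008), and describe $d_{\mathcal H}(k)$ as a quantity that reaches a lower bound $d_{\max}$ for large $k$. Their printed formula, however, simply repeats the definition of $d_{\max}$. With that formula the theorem is false, so we use the original dimension of Baxter (2000). Second, BR sum errors over tasks, whereas Baxter averages them. Theorem 1 proves BR's summed bound. Theorem 2 proves the averaged bound under either formula for the dimension.

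Section 2 compares our argument with earlier ones, and Section 3 gives the notation and the single-sample estimate. Sections 4 and 5 extract one fact from each direction of transfer. Section 6 proves the main result, Section 7 gives counterexamples, and Section 8 concludes. The main proof does not use the appendices.

## 2 Previous Research

BR obtain their Theorem 3 by summing a per-task inequality, which they state on the strength of their forward and backward bounds (BR Theorems 1 and 2). Both bounds invoke Theorem 2 of Ben-David and Borbely (2008). That result combines task relatedness with Baxter's (2000) multitask uniform convergence theorem, which in turn rests on symmetrisation and Sauer's lemma. Our proof keeps only these last two tools and applies them to one sample at a time. It also avoids BR Theorem 2, which fails as stated (Section 7).

We know of no other proof of BR Theorem 3. Later bounds for continual learning use different quantities, such as PAC-Bayes divergences (Friedman and Meir, 2024) or distances between tasks (Wang et al., 2026).

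Our tools are classical. Lemmas 1 and 2 are the argument of Vapnik and Chervonenkis (1971), with symmetrisation applied to a convex function as in van der Vaart and Wellner (1996). The dimension inequality in Lemma 4 is a special case of one noted by Baxter. Our contribution is to show that these facts suffice for the whole theorem.

The proof of Theorem 2 treats a whole sample as one observation, as do Maurer et al. (2016) and Aliakbarpour et al. (2024). The latter also regroup shattered points between tasks, as we do in Appendix A.

## 3 Preliminaries and Definitions

Let $\mathcal P$ be the set of all distributions on $\mathcal X\times\{0,1\}$, and let $\mathcal Q$ be a distribution on $\mathcal P$. Tasks $T_1,\dots,T_n$, with $n\ge2$, have distributions $P_1,\dots,P_n$ drawn independently from $\mathcal Q$. Given these, each task independently supplies a nonempty i.i.d. sample $S_i$. Sample sizes are fixed and may differ.

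Write $Er^P(h)=P(h(x)\ne y)$, and write $\widehat{Er}^{S}(h)$ for the fraction of mistakes on $S$. The true or empirical error of a set of hypotheses is the infimum over its members. Logarithms are natural, $\delta\in(0,1)$, and $a_+=\max(a,0)$. We make the usual assumption that the suprema and infima below are measurable.

**Definition 1.** Let $\mathcal F$ be a group of transformations of $\mathcal X$, and let $\mathbb H$ be a set of binary hypotheses closed under composition with $\mathcal F$. The *classes* $[h]=\{h\circ f:f\in\mathcal F\}$ form a family $\mathcal H$. Two distributions are *$\mathcal F$-related* if a map $(x,y)\mapsto(f(x),y)$ with $f\in\mathcal F$ carries one to the other.

Composition with $f$ permutes each class, so a class has the same error on related distributions.

**Definition 2.** Let $D$ be the VC-dimension of $\mathbb H$, and let $d_{\max}$ be the largest VC-dimension of a class. Let $d_{\mathcal H}(k)$ be the largest $m$ for which some $k\times m$ array of points $(x_{ij})$ has the following property: every binary $k\times m$ matrix equals $(h_i(x_{ij}))$ for some $h_1,\dots,h_k$ lying in a common class.

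As is customary in VC bounds, we take these dimensions to be finite and round a zero up to 1. The rounding matters only when $\mathcal F$ fixes every hypothesis.

BR use the sample sizes

$$M_1(\eta)=\frac{64}{\eta^2}\Big[2d_{\max}\log\frac{12}{\eta}+\log\frac8\delta\Big],\qquad M_2(\eta,k)=\frac{88}{\eta^2}\Big[2d_{\mathcal H}(k)\log\frac{22}{\eta}+\frac12\log\frac8\delta\Big].$$

We compare these with

$$m_0(\eta,V)=\frac{20}{\eta^2}\Big[2V\log\frac{22}{\eta}+\log\frac8\delta\Big]\qquad(0<\eta<3),$$

and set $m_0(\eta,V)=0$ for $\eta\ge3$. Since $\log(22/\eta)\le2\log(12/\eta)$ for $\eta<3$, comparing coefficients gives

$$M_1(\eta)_+\ge m_0(\eta,d_{\max}),\qquad M_2(\eta,k)_+\ge m_0\big(\eta,3d_{\mathcal H}(k)\big).\tag{2}$$

**Lemma 1.** *Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates, let $G$ be a family of $[0,1]$-valued functions, and put*

$$\Delta=\sup_{g\in G}\Big|\frac1N\sum_{j=1}^N\big(g(Z_j)-\mathbb Eg(Z_j)\big)\Big|.$$

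*Suppose that any two possible values $z,z'$ of $Z$ admit at most $C$ approximating functions, with values in $[0,1]$, such that each $g\in G$ has mean absolute distance at most $\alpha$ from one of them on the $2N$ points of $z,z'$. Then, for every $t>0$,*

$$\Pr(\Delta>2\alpha+t)\le\mathbb E\,e^{Nt(\Delta-2\alpha-t)}\le2Ce^{-Nt^2/2}.\tag{3}$$

*Proof.* Let $Z'$ be an independent copy of $Z$, and let $\sigma_j$ be independent uniform signs. Exchanging $Z_j$ with $Z'_j$ preserves the joint distribution. Together with Jensen's inequality, this gives

$$\mathbb E\,e^{Nt\Delta}\le\mathbb E\sup_g e^{t|\sum_j(g(Z_j)-g(Z_j'))|}=\mathbb E\sup_g e^{t|\sum_j\sigma_j(g(Z_j)-g(Z_j'))|}.$$

Fix $Z,Z'$. Replacing $g$ by its approximation changes the last sum by at most $2N\alpha$. Each approximating function has differences $a_j\in[-1,1]$, so

$$\mathbb E_\sigma e^{t|\sum_j\sigma_ja_j|}\le2\prod_j\cosh(ta_j)\le2e^{Nt^2/2}.$$

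Summing over these functions gives $\mathbb Ee^{Nt\Delta}\le2Ce^{2N\alpha t+Nt^2/2}$, which is the second inequality in (3). The first is Markov's inequality. ∎

**Lemma 2.** *In Lemma 1, let $G$ consist of the zero-one losses of a set of hypotheses with VC-dimension at most $V$. If $N\ge m_0(\eta,V)$, then*

$$\Pr(\Delta>\eta/3)\le\delta/4,\qquad\mathbb E(\Delta-\eta/3)_+\le\delta\eta/12.$$

*Proof.* Since $\Delta\le1$, we may assume $\eta<3$.

A set of binary strings shatters at least as many sets of coordinates as it has members (Sauer, 1972; Pajor, 1985). Indeed, split the strings by their last bit and apply induction to the two parts. A coordinate set shattered by both parts is counted twice, but it also remains shattered by the whole when the last coordinate is added.

With $u=(\eta/22)^2<1$, the number of loss patterns on $2N$ examples is therefore at most

$$\sum_{r\le V}\binom{2N}{r}\le u^{-V}(1+u)^{2N}\le u^{-V}e^{2Nu}.$$

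Apply (3) with $\alpha=0$ and $t=\eta/3$. Since $\frac1{18}-\frac1{242}>\frac1{20}$,

$$\Pr(\Delta>t)\le\mathbb Ee^{Nt(\Delta-t)}\le2\exp\Big(2V\log\frac{22}\eta-\frac{N\eta^2}{20}\Big)\le\frac\delta4.$$

Finally, $Nt^2\ge1$, so $a_+\le e^{Nta}/(Nt)\le te^{Nta}$ for every real $a$. Take $a=\Delta-t$ and average. ∎

## 4 Sample Sizes in Forward Knowledge Transfer

A forward transfer selects a class that minimises the summed empirical error on $k$ earlier source tasks. It then minimises the empirical error of the new target task within that class. The following definition records the sample conditions of BR Theorem 1.

**Definition 3.** A forward transfer has *accuracy* $2(\epsilon_1+\epsilon_2)$, where $\epsilon_1,\epsilon_2>0$, if its target sample has size at least $M_1(\epsilon_1)$ and each source sample has size at least $M_2(\epsilon_2,k)$.

**Lemma 3.** *In a forward transfer with one source, the source sample has size at least $m_0(\epsilon_2,D)$.*

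*Proof.* Definition 2 gives $d_{\mathcal H}(1)=D$. Apply (2). ∎

We need this only for the first task in the stream. BR's forward bound itself is recovered in Appendix A.

## 5 Sample Sizes in Backward Knowledge Transfer

A backward transfer selects a class that minimises the summed empirical error on an old source task and a new target task. It then refits the source within that class. The following definition records the sample conditions of BR Theorem 2.

**Definition 4.** A backward transfer has *accuracy* $2(\epsilon_1+\epsilon_2)$, where $\epsilon_1,\epsilon_2>0$, if its source sample has size at least $M_1(\epsilon_1)$ and its target sample has size at least $M_2(\epsilon_2,2)$.

**Lemma 4.** *In a backward transfer, the target sample has size at least $m_0(\epsilon_2,D)$.*

*Proof.* Arrange $2\lfloor D/2\rfloor$ points shattered by $\mathbb H$ in two equal rows. Every labelling is realised by some $h$, and hence by the pair $(h,h)$ from the class $[h]$. Thus $D\le2d_{\mathcal H}(2)+1\le3d_{\mathcal H}(2)$. Apply (2). ∎

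A task that transfers backward therefore has enough data to learn all of $\mathbb H$ by itself.

## 6 Continual Learning with Transfer in Both Directions

Each task $T_j$ with $j\ge2$ receives a forward transfer from its predecessors and makes a backward transfer to each of them. The parameters $\epsilon_1,\epsilon_2$ may vary between transfers. Let $\epsilon_f$ and $\epsilon_b$ be the average accuracies in the two directions, and define $\epsilon$ by (1). Whether the averages are taken over transfers or task by task,

$$\text{the sum of all transfer accuracies}\ \le\ n\epsilon_f+n(n-1)\epsilon_b\ \le\ 2\epsilon.\tag{4}$$

Repeated transfer accumulates samples (BR Definitions 4 and 6). At the end of the stream, the selected class $[h^*]$ minimises $\sum_{i=1}^n\widehat{Er}^{S_i}(H)$ over $H\in\mathcal H$. BR measure a class by

$$Er^{\mathcal Q}(H)=\sum_{i=1}^nEr^{P_i}(H),$$

and compare $[h^*]$ with a class $[h^\#]$ selected without transfer.

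BR further assume related tasks and the two capacity conditions

$$n\ge\max\Big\{\frac{256}{\epsilon^2}\log\frac{8\,\mathcal C(\epsilon/32,\mathcal H^*)}{\delta},\ \frac{64}{\epsilon^2}\Big\},\tag{5}$$

$$|S_i|\ge\max\Big\{\frac{256}{n\epsilon^2}\log\frac{8\,\mathcal C(\epsilon/32,\mathcal H_l^n)}{\delta},\ \frac{64}{\epsilon^2}\Big\}\quad\text{for all }i.\tag{6}$$

Here $\mathcal H^*$ consists of the functions $P\mapsto Er^P(H)$, and $\mathcal C(\alpha,\mathcal H^*)$ is the supremum of its $L^1$ covering numbers at radius $\alpha$ over all distributions on $\mathcal P$. The capacity in (6) is discussed in Appendix B. The main result needs none of these further assumptions.

**Theorem 1 (BR Theorem 3).** *Suppose the transfers satisfy Definitions 3 and 4, and let $\epsilon$ be given by (1). With probability at least $1-\delta$, simultaneously for all $[h^\#]\in\mathcal H$,*

$$Er^{\mathcal Q}([h^*])\le Er^{\mathcal Q}([h^\#])+\epsilon.$$

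*Proof.* Condition on $P_1,\dots,P_n$, and put

$$\Delta_i=\sup_{h\in\mathbb H}\big|\widehat{Er}^{S_i}(h)-Er^{P_i}(h)\big|.$$

The true and empirical errors of any class on task $i$ differ by at most $\Delta_i$. Since $[h^*]$ minimises the summed empirical error,

$$Er^{\mathcal Q}([h^*])-Er^{\mathcal Q}([h^\#])\le2\sum_i\Delta_i.\tag{7}$$

Let $\eta_1$ be the parameter $\epsilon_2$ of the forward transfer from $T_1$ to $T_2$. For $i\ge2$, let $\eta_i$ be the parameter $\epsilon_2$ of the backward transfer from $T_i$ to $T_{i-1}$. These transfers are distinct, so (4) gives $\sum_i\eta_i\le\epsilon$.

Lemmas 3 and 4 give $|S_i|\ge m_0(\eta_i,D)$ for every $i$. By Lemma 2,

$$\mathbb E\sum_i(\Delta_i-\eta_i/3)_+\le\delta\epsilon/12.$$

By Markov's inequality, the sum is at most $\epsilon/12$ with probability at least $1-\delta$. In that event $\sum_i\Delta_i\le\epsilon/3+\epsilon/12<\epsilon/2$, and (7) completes the proof. ∎

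The comparison class may depend on the data. For related tasks, $\inf_HEr^{\mathcal Q}(H)=\sum_i\inf_{h\in\mathbb H}Er^{P_i}(h)$, so the bound also holds against hypotheses chosen separately for each task.

The argument also covers classes chosen by individual transfers. Suppose the tasks are related and, as in BR's simplification, all transfers in one direction have the same accuracy. Let each task use a class that minimises the summed empirical error on some fixed nonempty set of tasks. Its excess error is at most twice the average of $\Delta_j$ over that set. The total is therefore at most $2\sum_jw_j\Delta_j$, for fixed nonnegative weights summing to $n$. Since $\sum_jw_j\eta_j\le n\max(\epsilon_f,\epsilon_b)/2\le\epsilon$, the same Markov step applies.

We now turn to Baxter's averaged error,

$$\overline{Er}^{\mathcal Q}(H)=\mathbb E_{P\sim\mathcal Q}Er^P(H).$$

It equals $Er^{\mathcal Q}(H)/n$ when all tasks in the environment are related. The next result does not involve $d_{\mathcal H}(k)$, so it holds with BR's printed formula too.

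**Theorem 2.** *Assume (5) and only the conditions involving $M_1$ in Definitions 3 and 4. With probability at least $1-\delta$, simultaneously for all $[h^\#]\in\mathcal H$,*

$$\overline{Er}^{\mathcal Q}([h^*])\le\overline{Er}^{\mathcal Q}([h^\#])+\epsilon.$$

*Proof.* The empirical distributions $\widehat P_i$ of the samples are independent elements of $\mathcal P$, and $[h^*]$ minimises $R(H)=\frac1n\sum_iEr^{\widehat P_i}(H)$. Apply Lemma 1 with $Z_i=\widehat P_i$, $G=\mathcal H^*$, $\alpha=\epsilon/32$ and $t=\epsilon/8$. By (5), with probability at least $1-\delta$,

$$\sup_H|R(H)-\mathbb ER(H)|\le3\epsilon/16.$$

Let $\theta_1$ be the parameter $\epsilon_1$ of the backward transfer from $T_2$ to $T_1$. For $i\ge2$, let $\theta_i$ be the parameter $\epsilon_1$ of the forward transfer to $T_i$. Then $\sum_i\theta_i\le\epsilon$ by (4), and $|S_i|\ge m_0(\theta_i,d_{\max})$ by (2). Applying Lemma 2 to a fixed class $H$, conditionally on each $P_i$, gives

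$$\big|\mathbb ER(H)-\overline{Er}^{\mathcal Q}(H)\big|\le\frac1n\sum_i\Big(\frac{\theta_i}3+\frac{\theta_i}{12}\Big)\le\frac\epsilon4.$$

Thus $R$ is uniformly within $\epsilon/2$ of $\overline{Er}^{\mathcal Q}$, and its minimiser is within $\epsilon$ of optimal. ∎

One could also treat $\epsilon$ as a free parameter and assume only (5) and (6). Appendix B proves the averaged bound in that setting, for any loss with values in $[0,1]$.

## 7 Examples

One construction explains the care taken over the statement. Let $\mathcal X=\{1,\dots,K\}$ with $K$ even, and let $\delta=1/2$. In every task, $x$ is uniform and $y$ is independent of $x$, with $\Pr(y=1)=2/5$.

Let $\mathbb H$ contain the zero function, whose error is $2/5$, and all indicators of sets of size $K/2$, whose error is $1/2$. For fixed sample sizes and large $K$, the sampled inputs are distinct with probability close to 1. Some indicator then fits all their labels.

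**The misprint must be corrected for the summed bound.** Take $\mathcal F$ trivial and replace $d_{\mathcal H}(k)$ by $d_{\max}$. Let $n=1000$ and choose the accuracies so that $\epsilon=64$. Both capacities at radius $\epsilon/32$ equal 1, so all conditions hold with sample sizes independent of $K$. For large $K$, the learner selects an indicator with probability close to 1. Its summed excess error is $100>\epsilon$. This also shows that (5) and (6) alone cannot give the summed bound.

**BR Theorem 2 fails even with the corrected dimension.** That theorem bounds the source's excess error after one backward transfer by $2(\epsilon_1+\epsilon_2)$. Keep $\mathcal F$ trivial and take $\epsilon_1=\epsilon_2=0.01$. Fix the source size at $\lceil M_1(0.01)\rceil$, then choose $K$ large, and finally choose a sufficiently large target sample.

With probability close to 1, the zero function has summed empirical error near $0.8$, while an indicator fitting the source has summed empirical error near $0.5$. The learner selects an indicator, whose excess error is $0.1>0.04$. Our proof uses only the sample conditions of that theorem, so it is unaffected.

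## 8 Discussion and Conclusion

The continual learning bound follows from single-task uniform convergence, the inequality $D\le2d_{\mathcal H}(2)+1$, and Markov's inequality.

The proof also clarifies what the bound says about transfer. A learner that minimises empirical error over $\mathbb H$ separately on each task has total excess error at most $2\sum_i\Delta_i$, so it enjoys the same guarantee. To show an advantage from transfer, a bound of this kind must allow samples too small for learning $\mathbb H$ in isolation. Theorem 2 and the forward bound of Appendix A allow such samples.

## Appendix A

Both appendices apply the estimates of Section 3 to several samples at once. Fix $P_1,\dots,P_k$, let $m=\min_{i\le k}|S_i|$, and put

$$\Gamma=\sup_{H\in\mathcal H}\ \sup_{h_1,\dots,h_k\in H}\Big|\frac1k\sum_{i=1}^k\big(\widehat{Er}^{S_i}(h_i)-Er^{P_i}(h_i)\big)\Big|.$$

The average true and empirical errors of every class differ by at most $\Gamma$.

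Choose $m$ distinct positions uniformly from each sample, and tag the chosen examples with their task index. A tuple acts on these $km$ independent examples as the single hypothesis $(i,x)\mapsto h_i(x)$. Let $\Delta$ be the corresponding deviation in Lemma 1.

Averaging over the positions recovers the full empirical errors, so $\Gamma\le\mathbb E[\Delta\mid S_1,\dots,S_k]$. By Jensen's inequality, (3) holds for $\Gamma$ with $N=km$. Hence Lemma 2 holds for $\Gamma$ too.

**Proposition 1 (BR Theorem 1, with a smaller constant).** *For a forward transfer between $\mathcal F$-related tasks satisfying Definition 3, the output has excess error at most $\frac23(\epsilon_1+\epsilon_2)$ on the target, relative to $\mathbb H$, with probability at least $1-\delta/2$.*

*Proof.* Put $d=d_{\mathcal H}(k)$. Divide a shattered set of tagged points into blocks of size $d+1$ with a common tag, leaving at most $d$ points per tag. There are fewer than $k$ blocks, since $k$ of them would form the rows of an array contradicting Definition 2. The tagged hypotheses therefore have VC-dimension at most $(k-1)(d+1)+kd\le3kd$.

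By (2), $km\ge m_0(\epsilon_2,3kd)$. Hence $\Gamma\le\epsilon_2/3$ except with probability $\delta/4$. By relatedness, the selected class is then within $2\epsilon_2/3$ of optimal on the target.

This class is independent of the target sample and has VC-dimension at most $d_{\max}$. By (2) and Lemma 2, minimising within it costs at most a further $2\epsilon_1/3$, except with probability $\delta/4$. ∎

## Appendix B

Here the label set and the family $\mathcal H$ are arbitrary, and the loss $l$ takes values in $[0,1]$. Let $\mathcal H_l^n$ consist of the tuples of loss functions $(l_{h_1},\dots,l_{h_n})$ whose hypotheses lie in a common member of $\mathcal H$.

BR do not specify a distance on these tuples. We define $\mathcal C(\alpha,\mathcal H_l^n)$ as the supremum, over all $P_1,\dots,P_n$, of the covering number at radius $\alpha$ for the distance

$$\frac1n\sum_i\mathbb E_{P_i}|l_{h_i}-l_{h_i'}|.\tag{8}$$

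**Proposition 2.** *For any $\epsilon>0$, conditions (5) and (6) imply the conclusion of Theorem 2 for every minimiser $[h^*]$ of the summed empirical error.*

*Proof.* Apply (3) twice, with $\alpha=\epsilon/32$ and $t=\epsilon/8$.

First take $Z_i=P_i$ and $G=\mathcal H^*$. By (5), $Er^{\mathcal Q}/n$ is uniformly within $3\epsilon/16$ of $\overline{Er}^{\mathcal Q}$, except with probability $\delta/4$.

Next condition on the tasks and use $\Gamma$ with $k=n$. The mean absolute distance on a tagged double sample is (8) for its $n$ empirical distributions. By (6), $\Gamma\le3\epsilon/16$ except with probability $\delta/4$.

The average empirical error is thus uniformly within $3\epsilon/8$ of $\overline{Er}^{\mathcal Q}$, so its minimisers have excess error at most $3\epsilon/4$. ∎

The absolute value in (8) must be inside the sum. Equation (17) of Baxter (2000) places it outside, under the product distribution, and Proposition 2 fails for that distance. Indeed, an average of $n$ independent losses has standard deviation at most $1/(2\sqrt n)$. Two tuples are then at distance at most $1/\sqrt n$ plus the difference of their mean errors. Every family therefore has capacity at most $\lceil2/\alpha\rceil$ once $n\ge4/\alpha^2$.

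Now take the construction of Section 7 with $\mathcal F$ the full permutation group, so that there are two classes. For $\epsilon=1/20$, conditions (5) and (6) would hold with $n$ and the sample sizes independent of $K$. Yet for large $K$ the averaged excess error is $1/10$ with probability close to 1. Theorems 1 and 2 do not use (6), so this choice of distance does not affect them.
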